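# Safe Policy Improvement with Fewer Samples than Parameters in Noisy Factored Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for safe policy improvement in factored environments need enough data to fill the transition tables, which have $d^k$ rows when each feature has $k$ parents with $d$ values. We show that noisy transitions can remove this requirement. We assume that the dependency graph, rewards, initial distribution and behavior policy are known, and we allow the behavior policy to be deterministic. With high probability, our algorithm loses nothing against the behavior policy and competes with every policy in a given finite class that is covered feature by feature.

If no entry of a table exceeds $1/w$ and any two features share at most $\ell\ge1$ parents, then $d^k/w^{k-\ell}$ episodes suffice, up to factors polynomial in $\log d$, the logarithm of the class size and the remaining parameters. For constant $d/w$, this is $d^2$ on a grid of any fixed dimension. If the features pass through a fixed known channel and $\ell$ is constant, the exponential growth rate in $k$ is the Shannon capacity of the channel. Worst-case lower bounds match all three rates.

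The algorithm is not computationally efficient. For $\ell=1$ and even $k\ge4$, with $d/w$ and the remaining parameters fixed, we give a polynomial-time algorithm that uses $O(d^{k/2}\log d)$ episodes. This exponent is optimal under the noisy XOR conjecture.

## Introduction

Safe Policy Improvement (SPI) starts from the logs of a *behavior policy* and must return a policy that is, with high confidence, no worse (Thomas, Theocharous, and Ghavamzadeh 2015). The problem is especially difficult when the behavior policy is deterministic, as hand-written controllers often are. Importance sampling is then unavailable, and a new action can only be justified by generalizing from other states.

Simão and Spaan (2019a) showed how a factored representation supplies this generalization. Their algorithm departs from the behavior policy once the relevant row of each feature's transition table has been observed often enough. A feature whose $k$ parents take $d$ values has $d^k$ rows per action. Later bounds for factored environments are also at least linear in this number (Uehara and Sun 2022; Lu et al. 2024). The cost therefore remains exponential in the number of parents.

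However, the agent does not have to learn the tables. It only has to decide which changes of policy are improvements. We show that in a noisy environment this decision can be made while almost every row is still unobserved. No smoothness or parametric form is needed, and the rows of a table may be unrelated to each other.

Our main contribution is an SPI algorithm whose sample complexity depends on how much information the parents of two features can share. It assumes a known graph and a known bound on the noise, and it competes with the covered policies of a finite class. The rates are as follows, where $\ell$ bounds the number of parents that two features have in common.

| Setting | Rows per table | Episodes |
|---|---|---|
| Probabilities at most $1/w$ | $d^k$ | $d^k/w^{k-\ell}$ |
| Grid of fixed dimension $g$, constant $d/w$ | $d^{2g+1}$ | $d^2$ |
| Fixed channel of capacity $\mathsf c$, constant $\ell$ | $d^k$ | $e^{(\mathsf c+\gamma)k}$, any $\gamma>0$ |

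The table omits polynomial factors, which we have not optimized. We prove worst-case lower bounds for each rate, the first two when $d/w$ is an even integer. We then consider computation for $\ell=1$ and even $k\ge4$, with $d/w$ and the other parameters fixed. About $d$ episodes then suffice statistically, about $d^{k/2}$ suffice in polynomial time, and the noisy XOR conjecture implies that this gap cannot be closed.

## Background

This section defines factored environments and the noise assumption.

### Factored MDPs

A state consists of $N$ factors with values in $[d]$, where $d\ge2$, so $S=[d]^N$. Factor $i$ has a known set of parents $Pa(i)\subseteq[N]$. The *in-degree* $k\le N$ and the *overlap* $\ell$, with $1\le\ell\le k$, satisfy

$$|Pa(i)|\le k,\qquad |Pa(i)\cap Pa(i')|\le\ell\quad\text{for } i\ne i'.$$

An action $a$ from a finite set $A$ affects factor $i$ through a known label $a_i\in[\alpha]$, which may be $a$ itself. A *component* of factor $i$ is a pair $j=(x,u)$ of parent values and a label. Given $(s,a)$, the next values of the factors are drawn independently from unknown kernels $P_i(\cdot\mid s_{Pa(i)},a_i)$. For $v:S\to\mathbb R$ we write

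$$T_Pv(s,a)=\sum_{s'}v(s')\prod_iP_i(s'_i\mid s_{Pa(i)},a_i).$$

An episode starts from a known distribution and has $H$ transitions. The rewards $R_t(s,a)$ for $0\le t<H$ and the final reward $R_H(s)$ are known and nonnegative, and their maxima sum to at most 1. A policy $\pi$ is a sequence of rules $\pi_t(a\mid s)$. Its expected return in the environment $M$ is $V(\pi,M)$.

For a function $g$ of a component $j$ and a next value $y$, let

$$\langle P_i,g\rangle=\sum_{j,y}P_i(y\mid j)\,g(j,y),\qquad \|g\|=\sum_j\max_y|g(j,y)|.$$

### Noisy Environments

Let $\mathcal F$ be a known finite set of distributions on $[d]$, each supported on at most $w$ points. A distribution on $S$ is *noisy* if it is a mixture of products $f_1\times\dots\times f_N$ with $f_i\in\mathcal F$. An environment is *noisy* if its initial distribution is noisy and every row $P_i(\cdot\mid j)$ lies in the convex hull of $\mathcal F$. Equivalently, each factor chooses the input of a channel in an arbitrary way and takes the output as its next value. In such an environment the state distribution is noisy at every time, under every policy.

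Given $\eta>0$, we measure the noise by a number $\Lambda\ge1$ and a distribution $\nu$ on $[d]$ such that

$$\sum_{x\in[d]^{k'}}\Big(\prod_{p}f_p(x_p)-\Lambda\nu(x)\Big)_+\le\eta\qquad\text{for all }k'\le k\text{ and }f_1,\dots,f_{k'}\in\mathcal F, \tag{1}$$

where $\nu(x)=\prod_p\nu(x_p)$. Two cases are of particular interest.

*Bounded probabilities.* Let $\mathcal F_w$ consist of the uniform distributions on the subsets of size $w$. Its convex hull is the set of all distributions whose probabilities are at most $1/w$. Condition (1) holds with uniform $\nu$ and $\Lambda=(d/w)^k$. The case $w=1$ imposes no restriction.

*A fixed channel.* The Shannon capacity of $\mathcal F$ is $\mathsf c=\min_\nu\max_{f\in\mathcal F}KL(f\|\nu)$ (Cover and Thomas 2006). Take the minimizing $\nu$, and let $B$ bound $|\ln(f(y)/\nu(y))|$ on the support of each $f$. Hoeffding's inequality for the sum of the log-ratios gives (1) with

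$$\ln\Lambda=k\mathsf c+B\sqrt{2k\ln(1/\eta)}\le(\mathsf c+\gamma)k+\frac{B^2}{2\gamma}\ln\frac1\eta\qquad\text{for every }\gamma>0. \tag{2}$$

For binary factors whose probabilities lie between 0.11 and 0.89, $e^{k\mathsf c}$ is about $2^{k/2}$.

## Safe Policy Improvement

This section states the guarantee we seek and explains why counting observations cannot provide it from a small batch.

### Optimization Criterion

The agent receives a batch $\mathcal D$ of $n$ independent episodes of a known policy $\pi_b$, and a finite class $\Pi$ that contains $\pi_b$. Let $\mu_i^\pi$ be the distribution of the component that factor $i$ uses under $\pi$ at a uniformly random time $t<H$. Following Uehara and Sun (2022), we call $\pi$ *$C$-covered* if $\mu_i^\pi\le C\mu_i^{\pi_b}$ for every $i$. The condition concerns one factor at a time, so a covered policy may use state-action pairs that $\pi_b$ never uses.

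Given $C\ge1$ and $\epsilon,\delta\in(0,1)$, we want a policy $\hat\pi$ that with probability at least $1-\delta$ satisfies

$$V(\hat\pi,M)\ge V(\pi_b,M), \tag{3}$$

$$V(\hat\pi,M)\ge V(\pi,M)-\epsilon\quad\text{for every $C$-covered }\pi\in\Pi. \tag{4}$$

Condition (3) is safety with no admissible loss. Condition (4) requires the agent to take the improvements that are available.

### Limits of Baseline Bootstrapping

SPI with Baseline Bootstrapping (SPIBB) copies $\pi_b$ on rarely observed state-action pairs (Laroche, Trichelair, and Tachet des Combes 2019). The factored version copies it whenever a component of the pair has a count below a threshold (Simão and Spaan 2019a).

**Proposition 1.** *Suppose the environment is noisy for $\mathcal F_w$ and some factor has $k$ parents. With any positive thresholds, Factored $\Pi_b$-SPIBB changes the expected return by at most $nH^2/w^k$.*

*Proof.* The batch contains at most $nH$ parent values of that factor. In a state with any other parent value, all actions are bootstrapped and the new policy equals $\pi_b$. Each parent value has probability at most $w^{-k}$ at each time. Hence the two policies can be coupled to produce the same episode except with probability $nH^2/w^k$. □

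For constant $d/w$, $k$ and $H$, a constant improvement by this method thus takes $\Omega(d^k)$ episodes in *every* such environment.

## Safe Policy Improvement with Probes

This section replaces counts by tests that pool many rows of a table. We first describe the algorithm, then explain how it benefits from noise, and finally prove its guarantee.

### The Probe-SPI Algorithm

With $\Lambda$ and $\nu$ as in (1), set

$$\eta=\frac{\epsilon}{46\,CNH},\qquad L=k\ln|\mathcal F|+2N\alpha w^\ell\ln d,\qquad K=\Big\lceil\frac{2\alpha\Lambda\ln d}{\eta^2}\Big\rceil.$$

**Probes.** Fix a factor $i$ with parents $I=Pa(i)$. A *context* consists of:

- a distribution $f_p\in\mathcal F$ for each $p\in I$;
- values $z$ for the factors outside $I$;
- for each $i'\ne i$, a table $\psi_{i'}:\big(\prod_{p\in I\cap Pa(i')}\operatorname{supp}f_p\big)\times[\alpha]\to[d]$.

There are at most $|\mathcal F|^k\,d^N\,d^{N\alpha w^\ell}\le e^L$ contexts.

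Given a rule $\pi_t$ and a function $v:S\to[0,1]$, each context defines a *probe of type* $(i,\pi_t,v)$:

$$g(x,u,y)=\min\Big\{\prod_{p\in I}f_p(x_p),\ \Lambda\nu(x)\Big\}\sum_{a:\,a_i=u}\pi_t(a\mid x,z)\;v\Big(y,\big(\psi_{i'}(x_{I\cap Pa(i')},a_{i'})\big)_{i'\ne i}\Big). \tag{5}$$

Here $y$ occupies coordinate $i$ of the argument of $v$, and $g=0$ where $\prod_pf_p(x_p)=0$. Every probe satisfies

$$0\le g(x,u,y)\le\Lambda\nu(x),\qquad\|g\|\le1. \tag{6}$$

**Value functions.** A *program* is a list of at most $K$ probes $g_m$ of one type, with signs $\sigma_m\in\{-1,1\}$. It defines the kernel

$$Q_i(y\mid x,u)\propto\exp\Big(\frac{\eta}{\Lambda\nu(x)}\sum_m\sigma_mg_m(x,u,y)\Big),$$

taken to be uniform where $\nu(x)=0$.

For $\pi\in\Pi$, let $\mathcal V_\pi$ contain every sequence $(v_0,\dots,v_H)$ that can be built as follows. Start from $v_H=R_H$. For $t=H-1,\dots,0$, choose a program of type $(i,\pi_t,v_{t+1})$ for each factor $i$, and set

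$$v_t(s)=\sum_a\pi_t(a\mid s)\big(R_t(s,a)+T_Qv_{t+1}(s,a)\big). \tag{7}$$

These functions take values in $[0,1]$, and $|\mathcal V_\pi|\le(2e^L+1)^{KNH}\le e^{2LKNH}$.

**Tests.** We use two families of averages, in both of which $t$ may differ between the terms.

- $\mathcal B_i$ contains all averages of $K$ probes of types $(i,\pi_{b,t},1)$. These do not depend on $y$.
- $\mathcal G_i$ contains, for each $\pi\in\Pi$ and each sequence in $\mathcal V_\pi$, all averages of $K$ probes of types $(i,\pi_t,v_{t+1})$.

The *tests* of factor $i$ are the functions

$$\phi=\mathbb 1\{\tilde b>\tilde b'\}\qquad\text{and}\qquad\phi=\min\{1,\ \tilde G/(C\tilde b)\},\qquad \tilde b,\tilde b'\in\mathcal B_i,\ \ \tilde G\in\mathcal G_i, \tag{8}$$

where the second function is 0 wherever $\tilde b=0$. The tests take values in $[0,1]$ and do not depend on the data.

From each episode we keep one transition, at an independent uniformly random time. For factor $i$ this gives $n$ independent pairs $(j,y)$ with distribution $\mu_i^{\pi_b}(j)P_i(y\mid j)$. Let $\hat{\mathbb E}\phi$ be the empirical mean of a test, and let $\mathbb E_{M'}\phi$ be its expectation when the environment is $M'$.

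**Algorithm 1** Probe-SPI.

*Input:* batch $\mathcal D$, policies $\pi_b$ and $\Pi$, parameters $C,\epsilon,\delta$.

1. Set $\xi=\sqrt{\big(5LKNH+\ln(|\Pi|/\delta)\big)/(2n)}$.
2. Let $\Xi$ be the set of noisy environments $M'$, with the known graph, rewards and initial distribution, such that $|\mathbb E_{M'}\phi-\hat{\mathbb E}\phi|\le\xi$ for every test $\phi$.
3. If $\Xi$ is empty, return $\pi_b$. Otherwise return $\arg\max_{\pi\in\Pi}\min_{M'\in\Xi}\big[V(\pi,M')-V(\pi_b,M')\big]$.

The last step is the robust criterion of Petrik, Ghavamzadeh, and Chow (2016). The new ingredient is the set $\Xi$, whose members may disagree on almost every row.

### Benefits of Noise

Errors in the rows of a table affect the return only through a weighted sum. They can cancel unless the weights are correlated with them. The weights are determined by the policy and the rest of the environment.

Noise limits what the past can determine about the parents of a factor, because the past only selects their distributions $f_p$. Small overlap limits what the other factors observe, because each reads at most $\ell$ of these parents. A context records both kinds of information, so the possible weights form a small family even when the table is large.

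For instance, let the factors be the rooms of a three-dimensional building, each influenced by itself and its six neighbors. Then $k=7$ and $\ell=2$. If no temperature level has probability above $\kappa/d$, our bound scales as $\kappa^5d^2$, while each table has $d^7$ rows.

### Theoretical Analysis

We begin with two identities. Let $s\sim q$ and $a\sim\pi_t(\cdot\mid s)$, and draw the next values $s'_{-i}$ of all factors except $i$ from some kernels. Define

$$\Gamma_i(j,y)=\mathbb E\big[\mathbb 1\{(s_{Pa(i)},a_i)=j\}\;v(y,s'_{-i})\big]. \tag{9}$$

Given two families of kernels $P$ and $Q$, let $\Gamma_i$ use $P_{i'}$ for $i'<i$ and $Q_{i'}$ for $i'>i$. Replacing one kernel at a time gives

$$\mathbb E_{q,\pi_t}[T_Pv-T_Qv]=\sum_i\langle P_i-Q_i,\Gamma_i\rangle. \tag{10}$$

Next, let $M$ have kernels $P$, and let $q_t$ be its state distribution at time $t$ under $\pi$. Any sequence with $v_H=R_H$ satisfies

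$$V(\pi,M)-\mathbb E\,v_0(s_0)=\sum_{t<H}\mathbb E_{q_t,\pi_t}[R_t+T_Pv_{t+1}-v_t]. \tag{11}$$

The first lemma shows that the weights $\Gamma_i$ are essentially mixtures of probes.

**Lemma 1.** *Let $q$ be noisy, let $v:S\to[0,1]$, and let the kernels in (9) be arbitrary. There is a convex combination $G_i$ of probes of type $(i,\pi_t,v)$ with $G_i\le\Gamma_i$ and $\|\Gamma_i-G_i\|\le\eta$. Replacing each $\Gamma_i$ by $G_i$ changes the right side of (10) by at most $N\eta$.*

*Proof.* Draw a random context as follows. Draw a product $f_1\times\dots\times f_N$ from the mixture $q$, and draw $z$ from its coordinates outside $I$. The index of an entry of $\psi_{i'}$, together with $z$, specifies a component of factor $i'$. Draw that entry from the corresponding row, independently of all other entries.

Given the product, $s_I$ is independent of $z$. For fixed $x$ and $a$, the entries read in (5) are independent and are distributed as $s'_{-i}$. Therefore $\Gamma_i$ is the expectation of (5) with the minimum replaced by $\prod_pf_p(x_p)$.

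Let $G_i$ be the expectation of (5) itself. Then $G_i\le\Gamma_i$, and (1) gives $\|\Gamma_i-G_i\|\le\eta$. Finally, both $\langle P_i,\Gamma_i-G_i\rangle$ and $\langle Q_i,\Gamma_i-G_i\rangle$ lie in $[0,\eta]$. □

The second lemma shows that $\mathcal V_\pi$ can stand in for the value functions of any environment. It adapts the boosting proof of weak regularity (Frieze and Kannan 1999; Trevisan, Tulsiani, and Vadhan 2009).

**Lemma 2.** *For every $\pi\in\Pi$ and all kernels $P'$, some sequence in $\mathcal V_\pi$ satisfies*

$$\big|\mathbb E_{q,\pi_t}[R_t+T_{P'}v_{t+1}-v_t]\big|\le2N\eta\qquad\text{for every }t<H\text{ and every noisy }q.$$

*Proof.* We work backwards in $t$. Given $v_{t+1}$, start with the empty program for factor $i$. While some probe $g$ of type $(i,\pi_t,v_{t+1})$ and some sign $\sigma$ satisfy $\sigma\langle P'_i-Q_i,g\rangle>\eta$, append them to the program.

Consider the nonnegative potential

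$$\Psi=\sum_{j=(x,u)}\Lambda\nu(x)\,KL\big(P'_i(\cdot\mid j)\,\|\,Q_i(\cdot\mid j)\big),$$

which is initially at most $\alpha\Lambda\ln d$. On rows with $\nu(x)>0$, put $h=g/(\Lambda\nu)\in[0,1]$. By Hoeffding's lemma, one step changes the divergence of row $j$ by

$$-\eta\sigma\,\mathbb E_{P'_i}h+\ln\mathbb E_{Q_i}e^{\eta\sigma h}\le-\eta\sigma\big(\mathbb E_{P'_i}h-\mathbb E_{Q_i}h\big)+\frac{\eta^2}{8}\max_yh(j,y).$$

Summing with weights $\Lambda\nu(x)$, the potential changes by at most $-\eta^2+\eta^2\|g\|/8\le-7\eta^2/8$. Hence the process stops within $K$ steps.

At that point $|\langle P'_i-Q_i,g\rangle|\le\eta$ for every probe of this type, and so for every convex combination of them. Define $v_t$ by (7). The quantity in the lemma equals $|\mathbb E_{q,\pi_t}[T_{P'}v_{t+1}-T_Qv_{t+1}]|$, which is at most $2N\eta$ by (10) and Lemma 1. □

The third lemma replaces a mixture by a short average. This is Maurey's sampling argument (Pisier 1981), known in information theory as soft covering (Han and Verdú 1993).

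**Lemma 3.** *Let $G$ be a convex combination of probes of factor $i$, and let $P_i,P'_i$ be kernels. Some average $\tilde G$ of $K$ of these probes satisfies $\langle P_i+P'_i,|G-\tilde G|\rangle\le2\eta$. If the probes do not depend on $y$, this says that $\|G-\tilde G\|\le\eta$.*

*Proof.* Draw $K$ probes independently from the combination. By (6), $\tilde G(j,y)$ has variance at most $\Lambda\nu(x)G(j,y)/K$. The Cauchy–Schwarz inequality gives

$$\mathbb E\langle P_i,|G-\tilde G|\rangle\le\big\langle P_i,\sqrt{\Lambda\nu G/K}\big\rangle\le\sqrt{\alpha\Lambda\langle P_i,G\rangle/K}\le\eta.$$

The same holds for $P'_i$, so some draw satisfies the claim. □

We can now show that all environments in $\Xi$ agree on the value of a covered policy.

**Proposition 2.** *Suppose $\xi\le\eta$ and $M,M'\in\Xi$. If $\pi\in\Pi$ is $C$-covered in $M$, then $|V(\pi,M)-V(\pi,M')|\le\epsilon/2$.*

*Proof.* Let $P$ and $P'$ be the kernels of $M$ and $M'$. Every test satisfies $|\mathbb E_M\phi-\mathbb E_{M'}\phi|\le2\eta$.

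*Step 1: reduction to single factors.* Take the sequence that Lemma 2 provides for $\pi$ and $P'$. Identity (11) in $M'$ gives $|V(\pi,M')-\mathbb E\,v_0(s_0)|\le2NH\eta$.

In $M$, write $T_P=T_{P'}+(T_P-T_{P'})$ in (11). The first part contributes at most $2NH\eta$ by Lemma 2. To the second part we apply (10) and Lemma 1 at each time. Let $G_i$ be the average over $t$ of the resulting combinations of probes. Then

$$|V(\pi,M)-V(\pi,M')|\le5NH\eta+H\sum_i|\langle P_i-P'_i,G_i\rangle|. \tag{12}$$

Fix $i$, and let $b$ and $b'$ denote $\mu_i^{\pi_b}$ in $M$ and $M'$. Since $v_{t+1}\le1$, coverage gives $G_i\le\mu_i^\pi\le Cb$.

*Step 2: $b$ and $b'$ are close.* With $v=1$ and the rule $\pi_{b,t}$, the time average of (9) is $\mu_i^{\pi_b}$. Lemmas 1 and 3 therefore give $\tilde b,\tilde b'\in\mathcal B_i$ with $\|b-\tilde b\|\le2\eta$ and $\|b'-\tilde b'\|\le2\eta$. The test $\phi=\mathbb 1\{\tilde b>\tilde b'\}$ satisfies, pointwise,

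$$(b-b')_+\le(b-b')\phi+|b-\tilde b|+|b'-\tilde b'|.$$

Summing over $j$ shows that $b$ and $b'$ are within $6\eta$ in total variation.

*Step 3: $G_i$ is close to a weighted test.* Lemma 3 gives $\tilde G\in\mathcal G_i$ with $\langle P_i+P'_i,|G_i-\tilde G|\rangle\le2\eta$. Now take $\phi=\min\{1,\tilde G/(C\tilde b)\}$. We have $C\tilde b\phi=\min\{C\tilde b,\tilde G\}$ and $G_i=\min\{Cb,G_i\}$, so

$$|G_i-Cb\phi|\le|G_i-\tilde G|+2C|b-\tilde b|.$$

It follows that $|\langle P_i-P'_i,G_i-Cb\phi\rangle|\le2\eta+8C\eta$. Moreover,

$$\langle P_i-P'_i,b\phi\rangle=(\mathbb E_M\phi-\mathbb E_{M'}\phi)+\langle P'_i,(b'-b)\phi\rangle,$$

which is at most $2\eta+6\eta$ in absolute value. Hence $|\langle P_i-P'_i,G_i\rangle|\le18C\eta$, and (12) is at most $23CNH\eta=\epsilon/2$. □

**Theorem 1** (Safe policy improvement of Probe-SPI)**.** *In every noisy environment and for every $n$, with probability at least $1-\delta$, the output of Probe-SPI satisfies (3). On the same event it satisfies (4), provided that*

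$$n\ge\frac{5LKNH+\ln(|\Pi|/\delta)}{2\eta^2}. \tag{13}$$

*Proof.* The number of tests is at most $2N|\Pi|\,e^{2LKNH}(He^L)^{2K}$. Since $L+\ln H\le LH$ and $\ln(4N)\le L$, twice this number is at most $|\Pi|e^{5LKNH}$. Hoeffding's inequality and a union bound show that $M\in\Xi$ with probability at least $1-\delta$. On this event, every $\pi\in\Pi$ satisfies

$$V(\hat\pi,M)-V(\pi_b,M)\ge\min_{M'\in\Xi}\big[V(\pi,M')-V(\pi_b,M')\big].$$

Taking $\pi=\pi_b$ gives (3).

Under (13) we have $\xi\le\eta$. Proposition 2 then applies to $\pi_b$ and to every $C$-covered $\pi$, so the right side is at least $V(\pi,M)-V(\pi_b,M)-\epsilon$. This gives (4). □

Safety relies on the graph and the noise assumption, but not on coverage.

**Corollary 1.** *Conditions (3) and (4) hold with probability at least $1-\delta$ for the following batch sizes.*

*(a) For $\mathcal F=\mathcal F_w$,*

$$n=O\Big(\frac{d^k}{w^{k-\ell}}\cdot\frac{\alpha^2C^4N^6H^5\ln^2d}{\epsilon^4}+\frac{C^2N^2H^2}{\epsilon^2}\ln\frac{|\Pi|}{\delta}\Big).$$

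*(b) For a fixed $\mathcal F$ of capacity $\mathsf c$, a fixed $\ell$ and any fixed $\gamma>0$, the first term can be replaced by $e^{(\mathsf c+\gamma)k}\operatorname{poly}(N,H,\alpha,C,1/\epsilon)$. The polynomial depends on $\mathcal F$, $\ell$ and $\gamma$.*

*Proof.* For (a), $\Lambda=(d/w)^k$ and $\ln|\mathcal F_w|\le w\ln d$, so $L\le3N\alpha w^\ell\ln d$. For (b), $L=O(N\alpha)$ and $\Lambda$ is given by (2). Substitute these values in (13). □

## Lower Bounds

This section shows that the rates of Corollary 1 are optimal, even for two deterministic policies and a single transition.

We say that an algorithm *succeeds* on an environment if, with probability at least $2/3$, it returns a policy of value at least $\max_{\pi\in\Pi}V(\pi,M)-\epsilon$. The returned policy need not belong to $\Pi$.

### A Chain of Locks

Choose distinct distributions $f_+,f_-$ in the convex hull of $\mathcal F$, and put $f_0=(f_++f_-)/2$. Choose $\chi:[d]\to[-1,1]$ with $\mathbb E_{f_\pm}\chi=\pm\beta$ for some $\beta>0$. For example, take the indicator of $\{f_+>f_-\}$ minus its mean under $f_0$. For $\mathcal F_w$ with $d/w$ an even integer, we instead take $f_\pm$ uniform on the two halves of $[d]$ and $\chi=\pm1$, so that $\beta=1$.

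Let $H=1$, and call $r\ge2$ of the factors *locks*. An action switches each lock on or off. Locks that are off, and all other factors, draw their next value from $f_0$. The only reward is the final one,

$$R_1=\tfrac12\Big(1+\prod_{h=1}^r\chi(y_h)\Big),$$

where $y_h$ is the value of lock $h$.

The class is $\Pi=\{\pi_b,\pi^\star\}$, where $\pi^\star$ switches every lock on. The behavior policy switches exactly one lock on, so its value is $1/2$.

It selects that lock as a deterministic function of $O(\ln r)$ further factors. Initially these have distribution $f_0$, independently of each other and of the parents of the locks. We take enough of them that each joint value has probability at most $1/(2r)$. The joint values can then be grouped so that each lock is selected with probability between $1/(2r)$ and $2/r$. Thus $\pi^\star$ is $2r$-covered.

**Lemma 4.** *Let $r\ge32$. Suppose each lock $h$ has two functions $z_h^-,z_h^+$ of its parents with values in $[W]\cup\{\bot\}$, and that under the initial distribution:*

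1. *each function takes each value in $[W]$ with probability at most $4/W$;*
2. *with probability at least $9/10$ the state is* aligned*, meaning that $z_h^+=z_{h+1}^-\ne\bot$ for all $h<r$.*

*Then there is a family of noisy kernels for the locks such that, for $\epsilon=\beta^r/8$ and $n\le W^{1-1/r}$, no algorithm succeeds on all of them.*

*Proof.* Consider a source vertex, a sink vertex and inner vertices $(h,z)$ for $1\le h<r$ and $z\in[W]$. In a given state, the left end of lock $h$ is $(h-1,z_h^-)$, or the source if $h=1$. Its right end is $(h,z_h^+)$, or the sink if $h=r$.

Give the sink the sign $+1$, and give all other vertices independent uniform signs. Let $\theta$ be the sign of the source. A lock that is on draws its next value from $f_\sigma$, where $\sigma$ is the product of the signs of its ends. If an end involves $\bot$, it uses $f_0$.

*Success reveals $\theta$.* In an aligned state, the signs of the $r$ locks multiply to $\theta$. Let $\rho(\pi)$ be the probability that the state is aligned and $\pi$ switches all locks on. This number does not depend on the signs, and

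$$V(\pi,M)=\tfrac12+\tfrac12\beta^r\big(\theta\rho(\pi)+\zeta\big)\qquad\text{for some }|\zeta|\le0.1.$$

If $\theta=1$, comparison with $\pi^\star$ shows that an $\epsilon$-good output has $\rho\ge0.45$. If $\theta=-1$, comparison with $\pi_b$ shows that it has $\rho\le0.35$. An algorithm that always succeeds would therefore identify $\theta$ with probability at least $2/3$.

*The batch hides $\theta$.* Each episode contributes at most one edge, which joins the ends of the selected lock. The resulting graph is independent of the signs. Suppose it does not connect the source to the sink. Flipping all signs in the connected component of the source then flips $\theta$ and preserves the likelihood of the batch. So $\theta$ remains uniform given the batch.

A shortest path from the source to the sink has at least $r$ edges, which come from distinct episodes. The edge of one episode contains a given inner vertex with probability at most $2\cdot(2/r)(4/W)=16/(rW)$. Along a path, the previous edges determine the vertex that the next edge must contain. A union bound over the episodes that supply the first $r$ edges bounds the probability of a connection by

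$$n^r\Big(\frac{16}{rW}\Big)^{r-1}\le2^{-(r-1)}.$$

Thus $\theta$ is identified with probability at most $1/2+2^{-31}<2/3$. □

### Matching Rates

**Theorem 2.** *In each case below there is a family of noisy environments on which no algorithm always succeeds from $n$ episodes. The family has a common graph, reward and initial distribution, with $H=1$ and $\alpha=2$. The class $\Pi$ consists of two deterministic $C$-covered policies.*

*(a) $\mathcal F=\mathcal F_w$ with $d/w$ an even integer, any $1\le\ell\le k$, and $n\le d^k/(2w^{k-\ell})$. Here $\epsilon=1/8$, $C=O(k\ln d)$ and $N=O(k^2\ln d)$.*

*(b) The same $\mathcal F$, and $n\le d^2/2$. The graph is any periodic grid of side at least $2\max\{32,\lceil2\log_2d\rceil\}$, where the parents of a node are itself and its neighbors. Here $\epsilon=1/8$ and $C=O(\ln d)$.*

*(c) $\mathcal F$ is fixed, $0<\gamma<\mathsf c$, $k$ is sufficiently large, and $n\le e^{(\mathsf c-\gamma)k}$. The parent sets are disjoint, $N=O(k)$, and $C$ and $\epsilon$ depend only on $\mathcal F$ and $\gamma$.*

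*Proof.* We verify the conditions of Lemma 4. In (a) and (b) we take $r=\max\{32,\lceil\log_2W\rceil\}$, so that $W^{1-1/r}\ge W/2$. In (a) and (c) only the locks have parents.

(a) Split $[d]$ into $d/w$ blocks of size $w$. Arrange $(r-1)(k-\ell)+k$ additional factors in a line. The parents of lock $h$ are the $k$ consecutive factors starting at position $(h-1)(k-\ell)+1$. Any two locks share at most $\ell$ parents, and consecutive locks share exactly $\ell$.

For the initial distribution, draw $k$ independent uniform blocks $c_0,\dots,c_{k-1}$. Then draw the factor at position $p$ uniformly from block $c_{p\bmod k}$. Every lock can read all $k$ blocks from its parents. Let $z_h^+=z_{h+1}^-$ consist of these blocks and the positions, within their blocks, of the $\ell$ shared parents. This value is uniform on a set of size $W=(d/w)^kw^\ell$.

(b) Use the uniform initial distribution. Let the locks be $r$ consecutive nodes on one axis, and place the selecting factors on the same axis, not adjacent to any lock. Let $z_h^+=z_{h+1}^-$ be the pair of values of locks $h$ and $h+1$. Then $W=d^2$.

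(c) Fix $r\ge\max\{32,2\mathsf c/\gamma\}$ and put $W=\lceil e^{(\mathsf c-\gamma/2)k}\rceil$, so that $W^{1-1/r}\ge e^{(\mathsf c-\gamma)k}$. The channel coding theorem (Cover and Thomas 2006) gives, for large $k$, a code of $W$ words in $\mathcal F^k$ with average decoding error at most $1/(20r)$.

Give each lock its own $k$ parents. Initially, draw one uniform message and send its codeword independently to the parents of each lock. Let $z_h^\pm$ be the message decoded by lock $h$, replaced by $\bot$ if the decoder outputs that message with probability above $4/W$. Such a message is output wrongly more often than correctly, so the replacement at most doubles the error. The state is therefore aligned with probability at least $9/10$. □

The grids in (b) have overlap 2. For fixed dimension and constant $d/w$, Corollary 1(a) therefore matches the exponent 2.

The restriction to a policy class is also necessary. Take $H=1$, $w=d/2$ and one factor with $k$ uniformly distributed parents. For each parent value, a hidden fair coin decides which of two actions leads to $f_+$ and which to $f_-$. The reward is 1 on the support of $f_+$ and 0 elsewhere. Let $\pi_b$ read its action from another uniform factor, so that every policy is 2-covered. With $n\le d^k/2$, half of the coins are unseen. Any algorithm then has average value at most $3/4$, whereas the optimal value is 1.

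## Computational Analysis

Probe-SPI uses exponentially many tests. This section determines what polynomial time can achieve when the overlap is 1.

We take $\mathcal F=\mathcal F_w$ and let $d$ grow while $d/w$, $N$, $H$, $|A|$, $|\Pi|$, $C$, $\epsilon$ and $\delta$ stay fixed. The states can then be enumerated in polynomial time, and Corollary 1 needs $O(d\ln^2d)$ episodes.

A *noisy $k$-XOR* sample is a pair $(x,\sigma)$ with $x$ uniform in $[d]^k$. The label $\sigma$ equals $\prod_p\tau(x_p)$, flipped with probability $1/4$, for a hidden uniform assignment $\tau:[d]\to\{-1,1\}$. The *noisy XOR conjecture* states that for every $\gamma>0$, no polynomial-time algorithm distinguishes $d^{k/2-\gamma}$ such samples from uniformly labeled ones with constant advantage (see Applebaum, Barak, and Wigderson 2010; Barak and Moitra 2016).

**Theorem 3.** *Let $\ell=1$ and let $k\ge4$ be even, in the regime above.*

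*(a) A polynomial-time algorithm achieves (3) and (4) with probability at least $1-\delta$ from $O(d^{k/2}\ln d)$ episodes.*

*(b) There is a family with $d/w=2$ and two covered policies such that any polynomial-time algorithm that always succeeds on it from $n$ episodes distinguishes $n$ noisy $k$-XOR samples with advantage $1/6$. Under the conjecture, the exponent $k/2$ is therefore optimal.*

*Proof of (a).* Let $\nu$ be uniform. We will choose a small constant $\lambda>0$ and then a much smaller constant $\xi>0$.

*A tractable relaxation.* For factor $i$, split the parent values as $x=(x',x'')$, with at most $k/2$ coordinates in each part. Let $\Phi$ be a family of polynomially many functions $F(j,y)\in[0,1]$. An *atom* is a function $F(j,y)\,p(x')\,p'(x'')$, where $F\in\Phi$ and $p,p'$ have root mean square at most 1.

For a signed measure $E$ on pairs $(j,y)$, let $\|E\|_\Phi$ be the largest integral of an atom. This is a maximum of scaled spectral norms. The convex hull of the atoms is described by a bound on a sum of nuclear norms. Both searches below are therefore semidefinite programs, and we leave slack for their numerical solution.

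Suppose $q$ and the kernels in (9) are noisy. Then $\Gamma_i$ is a sum over $(z,a,s'_{-i})$ of the functions

$$F(x,u,y)=\mathbb 1\{a_i=u\}\,\pi_t(a\mid x,z)\,v(y,s'_{-i}), \tag{14}$$

each multiplied by $q(x,z)$ and by the probability of $s'_{-i}$. If $q$ is a product, this multiplier is at most $w^{-(2N-1)}$. Since $\ell=1$, it is also a product of functions of single coordinates of $x$. There are $|A|d^{2N-1}\nu(x)$ terms. Taking mixtures over $q$, we conclude that

$$\Gamma_i/\nu\in B_0\cdot\operatorname{conv}(\text{atoms of (14)}),\qquad B_0=|A|(d/w)^{2N}. \tag{15}$$

*Concentration.* Split the batch into $H+1$ parts of $n'$ episodes. Let $\hat E$ be the empirical distribution of $(j,y)$ in one part, and let $b=\mu_i^{\pi_b}$. Fix a function $F$ that is independent of this part.

Each sample contributes an $m_1\times m_2$ matrix, indexed by $(x',x'')$, with a single entry in $[0,1]$. The centered matrices have norm at most 2, and their total variance parameter is $\varsigma^2\le n'\Lambda/\min\{m_1,m_2\}$. By the matrix Bernstein inequality (Tropp 2012, Theorem 1.6), their sum has norm at least $\vartheta$ with probability at most $(m_1+m_2)\exp(-\vartheta^2/(2\varsigma^2+4\vartheta/3))$. Taking $\vartheta=n'\xi/\sqrt{m_1m_2}$ gives

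$$\Pr\big(\|\hat E-bP_i\|_\Phi>\xi\big)\le2|\Phi|\,d^{k/2}\exp\Big(-\frac{n'\xi^2}{4\Lambda d^{k/2}}\Big).$$

With $O(d^{k/2}\ln d)$ episodes, all uses of this bound below hold together with probability at least $1-\delta/2$.

*Known components.* Let $\Phi_b$ contain the functions (14) for $v=1$ and all rules $\pi_{b,t}$. They do not depend on $y$, so we regard them as acting on the distribution of $j$. Using the first part of the batch, find $\hat b$ with

$$\hat b/\nu\in B_0\cdot\operatorname{conv}(\text{atoms of }\Phi_b),\qquad\|\hat E-\hat b\|_{\Phi_b}\le2\xi.$$

By (15), $b$ itself is feasible. Hence $\|b-\hat b\|_{\Phi_b}\le3\xi$, and so $\sum_j(b-\hat b)^2/\nu\le6B_0\xi$. The Cauchy–Schwarz inequality gives, for all admissible $p,p'$,

$$\sum_j|b(j)-\hat b(j)|\,|p(x')p'(x'')|\le\xi':=\sqrt{6\alpha B_0\xi}. \tag{16}$$

Call a component *known* if $\hat b(j)\ge\lambda\nu(x)$, whether or not it has been observed. Put $\omega=\lambda\nu/\hat b$ on known components and $\omega=0$ elsewhere.

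For $\pi\in\Pi$, let $\bar\pi$ follow $\pi$, but stop with no further reward instead of taking an action that uses an unknown component. Its rules sum to at most 1. Its state measures are noisy distributions scaled by at most 1, so (10), (11) and (15) still apply.

We always have $V(\bar\pi,M)\le V(\pi,M)$. If $\pi$ is $C$-covered, (16) gives

$$V(\pi,M)-V(\bar\pi,M)\le CNH(\alpha\lambda+\xi'). \tag{17}$$

*Evaluation.* Start from $v_H=R_H$. Given $v_{t+1}$, let $\Phi$ contain the functions $\omega F$, with $F$ as in (14) for $\bar\pi_t$ and $v_{t+1}$. Using a fresh part of the batch, find for each factor a noisy kernel $Q_i$ with $\|\hat E-\hat bQ_i\|_\Phi\le2(\xi+\xi')$. Define $v_t$ by (7) with the rule $\bar\pi_t$.

By (16), the true kernel makes this norm at most $\xi+\xi'$. The search is therefore feasible, and $\|\hat b(P_i-Q_i)\|_\Phi\le3(\xi+\xi')$. Each $F$ vanishes on unknown components, and $\omega\hat b=\lambda\nu$ on known ones. Hence (15) gives $|\langle P_i-Q_i,\Gamma_i\rangle|\le3B_0(\xi+\xi')/\lambda$. By (10) and (11),

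$$|V(\bar\pi,M)-\mathbb E\,v_0(s_0)|\le3NHB_0(\xi+\xi')/\lambda. \tag{18}$$

*Selection.* Choose $\lambda$ and $\xi$ so that the right sides of (17) and (18) are at most $\epsilon/5$. With probability at least $1-\delta/2$, the mean logged return $\hat V_b$ is within $\epsilon/5$ of $V(\pi_b,M)$. Take the policy in $\Pi$ with the largest estimate $\mathbb E\,v_0(s_0)$. Return it if this estimate is at least $\hat V_b+2\epsilon/5$, and otherwise return $\pi_b$.

No estimate exceeds the true value by more than $\epsilon/5$, which gives (3). The estimate of a covered policy is at most $2\epsilon/5$ too low. The output is therefore within $3\epsilon/5$ of that policy in the first case and within $\epsilon$ in the second, which gives (4). □

*Proof of (b).* We use the locks of the previous section with a parity construction in the style of Tseitin (1968). Arrange $k^2$ independent uniform factors in a square. Take $r=2k$ locks, whose parent sets are the rows and the columns. The overlap is 1.

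A lock that is on draws from $f_\sigma$, where $\sigma$ is a noisy $k$-XOR label of its parent values. The label of the first lock is further multiplied by a sign $\theta$. Each factor of the square lies in exactly two parent sets, so $\tau$ cancels in the product of all labels. Writing $\rho(\pi)$ for the probability that $\pi$ switches all locks on, we get

$$V(\pi,M)=\tfrac12+\theta\,2^{-2k-1}\rho(\pi).$$

For $\epsilon=2^{-2k-3}$, an $\epsilon$-good output has $\rho\ge3/4$ if $\theta=1$ and $\rho\le1/4$ if $\theta=-1$.

Given $n$ samples, choose $\theta$ uniformly and turn each sample $(x,\sigma)$ into an episode. Draw the selecting factors, and place $x$ on the parents of the selected lock. Draw its next value from $f_\sigma$, or from $f_{\theta\sigma}$ if it is the first lock. Draw everything else uniformly.

Run the algorithm, compute $\rho$ by enumerating the states, and accept if $\rho-1/2$ has the sign of $\theta$. Noisy XOR samples are accepted with probability at least $2/3$. With uniform labels the episodes are independent of $\theta$, so the acceptance probability is at most $1/2$. □

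## Related Work

The closest results are those of Simão and Spaan (2019a) and Uehara and Sun (2022). The former introduced factored SPI and used it to improve deterministic policies. The latter analyzed pessimistic model-based learning under factor-wise coverage. Their method needs no noise assumption and competes with all covered policies, but its cost grows with the size of the tables. The same is true of factored off-policy evaluation (Hallak et al. 2015), learning from a generative model (Lu et al. 2024) and learning interventional distributions (Bhattacharyya et al. 2020). To our knowledge, the dependence on overlap and channel capacity is new.

Importance sampling avoids the tables, but needs a randomized behavior policy (Thomas, Theocharous, and Ghavamzadeh 2015). When the action probabilities are unknown and unstructured, consistent estimation takes nearly as many samples as there are covariate values (Robins and Ritov 1997; Zeng et al. 2024). In our setting, the probability of an action given the parents of a factor is unknown even though $\pi_b$ is known. Noise gives this probability enough structure to be estimated. The condition $\mathcal F_w$ is a factor-wise version of the bounded transition density used by Xie and Jiang (2021).

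Several of our tools come from elsewhere, in addition to those credited in the proofs. Weak regularity suffices to count hypergraphs whose edges share at most one vertex (Kohayakawa et al. 2010), which is the combinatorial precedent for the role of overlap. The first tests in (8) follow Yatracos (1985). The second follow the idea of fitting a model against a class of density ratios (Voloshin, Jiang, and Yue 2021; Kim et al. 2022). The gap between $d$ and $d^{k/2}$ parallels the one in noisy tensor completion (Barak and Moitra 2016), although our tables need not have low rank.

## Conclusions and Future Work

In a noisy factored environment with a known graph, a deterministic policy can be safely improved within a finite class of covered policies before its transition tables can be learned. The worst-case cost is governed by the noise and by the overlap between parent sets. We determined this cost up to polynomial factors in the remaining parameters. For overlap 1, even in-degree and fixed remaining parameters, we also determined the polynomial-time exponent under the noisy XOR conjecture.

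The factor $N^6H^5/\epsilon^4$ in Corollary 1 is too large for direct use, and our lower bounds do not match it. Reducing it is a natural next step. The polynomial-time exponent for $\ell\ge2$, which includes grids, remains open. So does the question of whether the same rates hold when the graph must be learned, as in Simão and Spaan (2019b).
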